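# The Union Bound over Observed Vectors: Sharp Limits for the Stopping Condition of ABRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABRA algorithm of Riondato and Upfal estimates betweenness centrality by sampling pairs of nodes. It decides when to stop from the set $\mathcal V_{\mathcal S}$ of distinct vectors of values that the nodes take on the sample. We study how much can be gained by counting these vectors.

Consider any finite family of $[0,1]$-valued functions, a fixed sample size $\ell$, and $\varepsilon\le0.12$. We prove that the event "$2|\mathcal V_{\mathcal S}|e^{-2\ell\varepsilon^2}\le\delta$, yet some sample average errs by at least $\varepsilon$" has probability at most $\delta$. Thus the union bound is valid over the *observed* vectors, with no loss. For $\varepsilon\le0.19$ we prove a Vapnik–Chervonenkis inequality with right-hand side $2\,\mathbb E|\mathcal V_{\mathcal S}|\,e^{-2\ell\varepsilon^2}$, in which it suffices to count on a random fraction of about $4\varepsilon$ of the sample. Examples show that the constant in the exponent is optimal, that the fraction is optimal to first order, and that some restriction on $\varepsilon$ is necessary.

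For betweenness we obtain a two-round algorithm whose sample size has leading term $2v\ln(4K/\delta)/\varepsilon^2$, where $v$ is the largest variance and $K$ is a count made in the first round. We construct directed graphs on which no algorithm that sees only the shortest paths of random pairs can lower the constant 2, while symmetrized Rademacher bounds need the constant 8.

## 1 Introduction

The betweenness centrality (BC) of a node is the mean of a function of a random pair of nodes. Approximating all centralities is therefore a problem of estimating many means from one sample. A union bound over the nodes is wasteful when many nodes behave alike. ABRA [10] avoids this waste by merging nodes that are indistinguishable on the sample. Its stopping condition is computed from the norms of the remaining vectors.

These vectors depend on the sample, so the usual union bound does not apply to them. The classical remedy is symmetrization, which doubles the leading term of the error bound and hence quadruples the corresponding sample size. Riondato and Upfal propose, as future work, to tighten their bound through its connection with the Vapnik–Chervonenkis (VC) entropy [10, Sect. 3.2]. We show that, for small $\varepsilon$, the dependence of the vectors on the sample costs nothing.

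**Contributions.**

- We prove two uniform deviation inequalities with the constants of the ordinary union bound. One uses the expected number of vectors on a small random part of the sample (Thm. 1). The other uses the number actually observed, at a fixed sample size (Thm. 2). Neither has a remainder term.
- We derive stopping conditions that use only quantities ABRA already stores (Cor. 1), and a two-round algorithm for BC (Thm. 3).
- We show where the improvement ends. Thm. 4 establishes the optimality of several parameters of the inequalities. Thm. 5 matches the leading constant of the algorithm, in the worst case, for algorithms that access the graph only through random pairs.

**Outline.** Sect. 2 reviews earlier bounds and Sect. 3 fixes notation. The inequalities and the algorithm are in Sect. 4, and the lower bounds are in Sect. 5. One auxiliary proof is in the Appendix.

## 2 Related Work

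Let $s(\ell)$ be the growth function of a family of sets. Vapnik and Chervonenkis [15] bounded the probability of a uniform deviation $\varepsilon$ by $4s(2\ell)e^{-\ell\varepsilon^2/8}$. The exponent was later improved to about $\ell\varepsilon^2$, with the expected number of traces on $2\ell$ points as the count [14]. Devroye [5] reached the exponent $2\ell\varepsilon^2$ by counting on $\ell^2$ points. Talagrand [12] reached it with a prefactor of the form $(C\ell\varepsilon^2/d)^d$, for VC-dimension $d$ and an unspecified constant $C$.

Our Thm. 1 has the exponent $2\ell\varepsilon^2$, counts on about $4\varepsilon\ell$ points, and assumes no bound on the dimension. For fixed $d$ and $\varepsilon\to0$, Talagrand's prefactor is still the smaller one.

Boucheron, Lugosi, and Massart [3] proved that the logarithm of the observed count is concentrated. This yields data-dependent bounds with larger constants. Anguita et al. [1] relate that count to Rademacher averages. We know of no earlier finite-sample bound in which the observed count simply replaces the size of the family.

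For BC, Riondato and Kornaropoulos [9] derive a sample size from the VC-dimension. KADABRA [2] uses a weighted union bound over nodes. Bavarian [4] and SILVAN [8] use variance-aware bounds based on Monte Carlo Rademacher averages, which retain the symmetrization factor. SILVAN also bounds the sample size through the average shortest path length. Rademacher averages can exploit correlations that a count ignores, so our bounds are not better on every input. Sect. 5.2 gives graphs on which they improve on both symmetrization and a union bound over nodes.

Several of our tools are standard. We replace one sample point at a time, as in Lindeberg's method, and count split cells as in the usual proof of Sauer's lemma. The products in Thm. 2(a) are the betting martingales used for a single mean by Waudby-Smith and Ramdas [16]. Choosing a sample size from a first round goes back to Stein [11] and is also done in SILVAN. Thm. 5 is an application of the local asymptotic minimax theorem. The new steps are Lemmas 2, 3, and 4.

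## 3 Preliminaries

### 3.1 Graphs and Betweenness Centrality

Let $G=(V,E)$ be directed or undirected, with positive edge lengths. For distinct nodes $s,t$, let $f_w(s,t)$ be the fraction of shortest paths from $s$ to $t$ that have $w$ as an internal node. It is zero if no path exists. The BC $\mathsf b(w)$ is the mean of $f_w$ on a uniform ordered pair of distinct nodes. Put $v(G)=\max_w\operatorname{Var}f_w$.

An *$(\varepsilon,\delta)$-approximation* is a collection of estimates that, with probability at least $1-\delta$, are all within $\varepsilon$ of the values $\mathsf b(w)$. Throughout, $\varepsilon,\delta\in(0,1)$.

### 3.2 Deviations and Rademacher Averages

Let $\mathcal F$ be a finite family of $[0,1]$-valued functions on a probability space, and let $\mathcal S=(X_1,\dots,X_\ell)$ be an i.i.d. sample. Write $\mu_f$ for the mean of $f$ and $\mathsf m_{\mathcal S}(f)$ for its sample average. Define

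$$\Phi^+=\max_f\big(\mathsf m_{\mathcal S}(f)-\mu_f\big),\qquad \Phi=\max_f\big|\mathsf m_{\mathcal S}(f)-\mu_f\big|,$$

$$\mathcal V_{\mathcal S}=\{(f(X_1),\dots,f(X_\ell)):f\in\mathcal F\}.$$

The Rademacher average is $\mathsf R=\mathbb E_\sigma\max_f\ell^{-1}\sum_i\sigma_if(X_i)$, with independent uniform signs $\sigma_i$. Symmetrization bounds $\Phi$ by $2\mathsf R$ plus a confidence term. ABRA bounds $\mathsf R$ by

$$\omega^*=\min_{s>0}\frac1s\ln\sum_{\mathbf v\in\mathcal V_{\mathcal S}}\exp\Big(\frac{s^2\|\mathbf v\|^2}{2\ell^2}\Big).$$

We use the inequalities of Hoeffding and Bernstein in the following forms, the second for $0<\lambda<3$:

$$\ln\mathbb Ee^{\lambda(f-\mu_f)}\le\frac{\lambda^2}8,\qquad \ln\mathbb Ee^{\lambda(f-\mu_f)}\le\frac{\lambda^2\operatorname{Var}f}{2(1-\lambda/3)}.\tag{1}$$

### 3.3 Marked Points and Cells

A *marked point* is a pair $y=(x,\theta)$ with $\theta\in[0,1]$. A random marked point has an independent uniform mark. Let $f^+(y)=\mathbb 1[\theta\le f(x)]$. Averaging $f^+$ over the mark gives $f(x)$.

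A finite sequence $B$ of marked points partitions $\mathcal F$ into *cells*, according to the values of $f^+$ on $B$. Let $N(B)$ be the number of cells. For nonempty $C\subseteq\mathcal F$, let $s_C(y)=1$ if $y$ *splits* $C$, meaning that $f^+(y)$ takes both values on $C$. Otherwise let $s_C(y)=0$. The splitting probability is

$$u_C=\mathbb Es_C=\mathbb E\Big[\max_{f\in C}f-\min_{f\in C}f\Big].$$

Mark the $\ell$ sample points and keep each independently with probability $\kappa$. Let $\bar N(\ell,\kappa)$ be the expected number of cells of the kept points. Functions with the same vector lie in the same cell, so $\bar N(\ell,\kappa)\le\mathbb E|\mathcal V_{\mathcal S}|$.

Replacing every $f$ by $1-f$ changes neither $\bar N$ nor $|\mathcal V_{\mathcal S}|$. One-sided bounds therefore give two-sided bounds at the price of a factor 2 in the probability.

## 4 Union Bounds over Observed Vectors

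**Theorem 1 (expected count).**

(a) Let $\varepsilon\le0.19$ and $\kappa=e^{4\varepsilon-2\varepsilon^2}-1$. Then

$$\Pr(\Phi^+\ge\varepsilon)\le\bar N(\ell,\kappa)\,e^{-2\ell\varepsilon^2}\le\mathbb E|\mathcal V_{\mathcal S}|\,e^{-2\ell\varepsilon^2}.$$

(b) Let $\lambda>0$ satisfy $\lambda e^\lambda\le1$, and suppose that $\mathbb Ee^{\lambda(f-\mu_f)}\le e^\psi$ for all $f\in\mathcal F$. Then

$$\Pr(\Phi^+\ge\varepsilon)\le\bar N(\ell,\lambda e^\lambda)\,e^{-\ell(\lambda\varepsilon-\psi)}.$$

**Theorem 2 (observed count).**

(a) For $|\lambda|\le1/2$,

$$\mathbb E\left[\frac1{|\mathcal V_{\mathcal S}|}\max_{f\in\mathcal F}\prod_{i=1}^\ell\big(1+\lambda(f(X_i)-\mu_f)\big)\right]\le1.$$

(b) For $\varepsilon\le0.12$,

$$\mathbb E\left[\frac{\mathbb 1[\Phi^+\ge\varepsilon]}{|\mathcal V_{\mathcal S}|}\right]\le e^{-2\ell\varepsilon^2}.$$

### 4.1 From One Point to Many

A sample point can be used in two ways: it can split cells, or it can multiply the weight of each function by a factor. We start with points of the first kind and convert them, one at a time, into points of the second kind.

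Fix a nonnegative *factor* $q_f(y)$ for each $f\in\mathcal F$. For weights $w:\mathcal F\to[0,\infty)$, define

$$W(B,w)=\sum_{\text{cells }D\text{ of }B}\ \max_{f\in D}w(f).$$

Write $wq(y)$ for the weights $f\mapsto w(f)q_f(y)$, and $B+y$ for $B$ with $y$ appended.

**Lemma 1.** For every $B$ and $w$ there are numbers $\nu_C\ge0$, indexed by the nonempty subsets of $\mathcal F$, such that for all $y$

$$W(B,w)=\sum_C\nu_C,\qquad W(B+y,w)=\sum_C\nu_C\big(1+s_C(y)\big),$$

$$W(B,wq(y))\le\sum_C\nu_C\max_{f\in C}q_f(y).$$

*Proof.* For a cell $D$ and $r\ge0$, let $D_r=\{f\in D:w(f)>r\}$. Let $\nu_C$ be the total length, over all cells $D$, of the sets $\{r:D_r=C\}$.

The first identity follows from $\max_Dw=\int_0^\infty\mathbb 1[D_r\ne\emptyset]\,dr$. For the second, apply this formula to each part into which $y$ divides $D$. A nonempty $D_r$ meets exactly $1+s_{D_r}(y)$ of these parts. Finally, each $f\in D$ satisfies

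$$w(f)q_f(y)=\int_0^\infty\mathbb 1[f\in D_r]\,q_f(y)\,dr\le\int_{\{r:D_r\neq\emptyset\}}\max_{g\in D_r}q_g(y)\,dr.$$

Maximize over $f\in D$ and sum over the cells. ∎

In the next two lemmas, $Y_1,\dots,Y_\ell$ are the marked sample points, and $\xi_1,\dots,\xi_\ell$ are independent Bernoulli variables of mean $\kappa\in[0,1]$. We set

$$B_j=(Y_i:i>j,\ \xi_i=1),\qquad w_j(f)=\prod_{i\le j}q_f(Y_i).$$

**Lemma 2.** Suppose that $\mathbb E\max_{f\in C}q_f\le1+\kappa u_C$ for every nonempty $C\subseteq\mathcal F$. Then $\mathbb E\max_fw_\ell(f)\le\bar N(\ell,\kappa)$.

*Proof.* Let $\Psi_j=W(B_j,w_j)$. Then $\Psi_0=N(B_0)$ and $\Psi_\ell=\max_fw_\ell(f)$. Condition on all variables except $Y_j$ and $\xi_j$, and apply Lemma 1 to $(B_j,w_{j-1})$. The conditional expectations satisfy

$$\mathbb E\Psi_j\le\sum_C\nu_C\,\mathbb E\max_{f\in C}q_f\le\sum_C\nu_C(1+\kappa u_C)=\mathbb E\Psi_{j-1}.$$

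Hence $\mathbb E\Psi_\ell\le\mathbb E\Psi_0$. ∎

Under a slightly stronger hypothesis, the count can be moved inside the expectation.

**Lemma 3.** Suppose that for every nonempty $C\subseteq\mathcal F$ there is a function $p_C$ on marked points with

$$p_C\ge\kappa,\qquad\mathbb Ep_C\le1,\qquad\max_{f\in C}q_f\le p_C+\kappa s_C.$$

Then $\mathbb E\big[\max_fw_\ell(f)/N(Y_1,\dots,Y_\ell)\big]\le1$.

*Proof.* Let

$$\Psi_j=\frac{W(B_j,w_j)}{N(Y_1,\dots,Y_j,B_j)}.$$

Then $\Psi_0=1$, and $\Psi_\ell$ is the ratio in the statement. Condition on all variables except $Y_j$ and $\xi_j$. Put

$$N_0=N(Y_1,\dots,Y_{j-1},B_j),\qquad t(y)=\frac{N_0}{N(Y_1,\dots,Y_{j-1},y,B_j)}\in(0,1].$$

In $\Psi_{j-1}$, the point $Y_j$ is absent with probability $1-\kappa$. Otherwise it splits cells in both the numerator and the denominator. Lemma 1, applied to $(B_j,w_{j-1})$, gives

$$N_0\,\mathbb E\Psi_{j-1}=\sum_C\nu_C\big(1-\kappa+\kappa\,\mathbb Et+\kappa\,\mathbb E[ts_C]\big),$$

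$$N_0\,\mathbb E\Psi_j\le\sum_C\nu_C\big(\mathbb E[tp_C]+\kappa\,\mathbb E[ts_C]\big).$$

Since $p_C-\kappa\ge0$ and $t\le1$,

$$\mathbb E[tp_C]=\kappa\,\mathbb Et+\mathbb E[t(p_C-\kappa)]\le\kappa\,\mathbb Et+1-\kappa.$$

Therefore $\mathbb E\Psi_j\le\mathbb E\Psi_{j-1}$ for every $j$. ∎

### 4.2 Proofs of the Inequalities

*Proof of Thm. 1.* In both parts the factors ignore the marks. It suffices to check the hypothesis of Lemma 2, because Markov's inequality then gives the claim.

(a) Let $\lambda=4\varepsilon$ and $q_f=\exp(\lambda(f-\mu_f)-\lambda^2/8)$. Note that $\kappa=e^{\lambda-\lambda^2/8}-1$, which is at most 1 for $\varepsilon\le0.19$.

Fix $C$, and put $a=\mathbb E\min_Cf$ and $u=u_C\in[0,1-a]$. Every $f\in C$ has $\mu_f\ge a$, and $\max_Cf$ has mean $a+u$. By convexity of the exponential,

$$\mathbb E\max_{f\in C}q_f\le e^{-\lambda a-\lambda^2/8}\big(1+(e^\lambda-1)(a+u)\big).$$

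We must bound the right side by $1+\kappa u$. For fixed $a$ both expressions are affine in $u$, so it is enough to check the endpoints.

At $u=0$, use (1) for a Bernoulli variable of mean $a$. At $u=1-a$, the right side equals

$$e^{\lambda u-\lambda^2/8}\le(1-u)e^{-\lambda^2/8}+ue^{\lambda-\lambda^2/8}\le1+\kappa u.$$

(b) Let $q_f=\exp(\lambda(f-\mu_f)-\psi)$. Jensen's inequality gives $\psi\ge0$, so all exponents are at most $\lambda$. Fix $g\in C$. By the mean value theorem, every $f\in C$ satisfies

$$q_f\le q_g+\lambda e^\lambda\Big[\big(\max_{h\in C}h-g\big)+\mathbb E\big(g-\min_{h\in C}h\big)\Big].$$

The right side does not depend on $f$, and its mean is at most $1+\lambda e^\lambda u_C$. ∎

*Proof of Thm. 2.* In part (a) we may assume $\lambda\ge0$, by passing to the functions $1-f$. In part (b), let $\lambda=4\varepsilon$ and $\beta=e^\lambda-1$. The assumption $\varepsilon\le0.12$ gives $\beta(1+\beta)\le1$.

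For a binary function $g$ of a marked point, define, in the two parts respectively,

$$Q_g=1+\lambda(g-\mathbb Eg)\ \text{ with }\kappa=\lambda,\qquad Q_g=\frac{1+\beta g}{1+\beta\,\mathbb Eg}\ \text{ with }\kappa=\beta.$$

In both cases $\mathbb EQ_g=1$ and $Q_g\ge\kappa$. Take $q_f=Q_{f^+}$.

Given $C$, let $g=\min_{f\in C}f^+$ and $p_C=Q_g$. Every $f\in C$ has $f^+\le g+s_C$ and $\mathbb Ef^+\ge\mathbb Eg$. Hence $q_f\le p_C+\kappa s_C$, and Lemma 3 applies. Since $N(Y_1,\dots,Y_\ell)\le|\mathcal V_{\mathcal S}|$,

$$\mathbb E\big[\max_fw_\ell(f)/|\mathcal V_{\mathcal S}|\big]\le1.$$

Now condition on $\mathcal S$ and move the expectation over the marks inside the maximum. This can only decrease the left side. The marks are independent and each factor is affine in $f^+(Y_i)$, so the effect is to replace $f^+(Y_i)$ by $f(X_i)$. This proves (a).

For (b), convexity and (1) give

$$\frac{1+\beta f}{1+\beta\mu_f}\ge e^{\lambda(f-\mu_f)-\lambda^2/8}.$$

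The largest product is therefore at least $e^{2\ell\varepsilon^2}$ whenever $\Phi^+\ge\varepsilon$. ∎

### 4.3 Algorithm Description and Analysis

Let $v_{\mathcal S}=\max_f\big(\mathsf m_{\mathcal S}(f^2)-\mathsf m_{\mathcal S}(f)^2\big)$. It is determined by the two norms that ABRA keeps for each vector.

**Corollary 1 (stopping conditions).** Fix $\ell,\varepsilon,\delta$, and $\lambda\in(0,1/2]$ before sampling. For each condition below, the probability that it holds and $\Phi\ge\varepsilon$ is at most $\delta$:

$$\text{(i)}\quad 2|\mathcal V_{\mathcal S}|e^{-2\ell\varepsilon^2}\le\delta,\quad\text{provided }\varepsilon\le0.12;$$

$$\text{(ii)}\quad\frac{\ln(2|\mathcal V_{\mathcal S}|/\delta)}{\lambda\ell}+\frac{\lambda(v_{\mathcal S}+\varepsilon^2)}{2(1-\lambda)}\le\varepsilon.$$

*Proof.* By symmetry, it suffices to bound by $\delta/2$ the probability that the condition holds and $\Phi^+\ge\varepsilon$. For (i) this follows from Thm. 2(b).

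For (ii), suppose that $\mu_f\le\mathsf m_{\mathcal S}(f)-\varepsilon$, and put $z_i=f(X_i)-\mathsf m_{\mathcal S}(f)+\varepsilon$. Then

$$-1\le z_i\le f(X_i)-\mu_f,\qquad\sum_iz_i=\ell\varepsilon,\qquad\sum_iz_i^2\le\ell(v_{\mathcal S}+\varepsilon^2).$$

Differentiation shows that $\ln(1+\lambda z)\ge\lambda z-\lambda^2z^2/(2(1-\lambda))$ for $z\ge-1$. Under (ii), the product in Thm. 2(a) is thus at least $2|\mathcal V_{\mathcal S}|/\delta$. Apply Markov's inequality. ∎

To test several predetermined pairs $(\ell,\lambda)$, one divides $\delta$ among them. The following algorithm avoids repeated tests. It exploits the fact that Thm. 1 counts cells on only a small part of the sample.

**Algorithm 1.** The input is $G$, $\varepsilon$, and $\delta$.

1. Draw $m=\lceil12\varepsilon^{-1}\ln(4|V|/\delta)\rceil$ marked pairs. Let $K$ be their number of cells. Let $\hat v$ be the largest unbiased sample variance of a function $f_w$ on these pairs.
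2. Set $\bar v=(\sqrt{\hat v}+2\sqrt\varepsilon)^2$ and $\ell=\lceil2(\bar v+\varepsilon/3)\,\varepsilon^{-2}\ln(4K/\delta)\rceil$.
3. Draw $\ell$ fresh pairs and return the average of each $f_w$ on them.

Each pair costs one shortest path computation, as in ABRA. The cells are maintained by partition refinement, in time linear in the number of nodes on the sampled paths. The count $K$ is at most the number of distinct vectors in the first round.

The next lemma, proved in the Appendix, lets $K$ stand in for an expected count.

**Lemma 4.** Let $K$ be the number of cells of $m$ independent marked points. Let $A$ be the expected number of cells of a Poisson number of independent marked points, of mean $m\ln(3/2)$. Then $A\cdot\mathbb E[1/K]\le1$.

**Theorem 3 (correctness and sample size).** Algorithm 1 returns an $(\varepsilon,\delta)$-approximation. With probability at least $1-\delta/4$, it draws at most

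$$\frac{2\big(\sqrt{v(G)}+4\sqrt\varepsilon\big)^2}{\varepsilon^2}\ln\frac{4K}\delta+\frac{12}\varepsilon\ln\frac{4|V|}\delta+2$$

pairs.

*Proof.* Maurer and Pontil [7, Thm. 10] prove the following for $m\ge2$ i.i.d. variables in $[0,1]$. The square root of the unbiased sample variance exceeds the standard deviation by more than $\sqrt{2\ln(1/\gamma)/(m-1)}$ with probability at most $\gamma$. The same holds with the two quantities exchanged.

Take $\gamma=\delta/(4|V|)$, so that this radius is below $\sqrt\varepsilon$. Then each of the events $v(G)\le\bar v$ and $\sqrt{\hat v}\le\sqrt{v(G)}+\sqrt\varepsilon$ fails with probability at most $\delta/4$. The second event gives the stated sample size.

Condition on a first round in which $v(G)\le\bar v$. Let $\lambda=\varepsilon/(\bar v+\varepsilon/3)\le1/4$ and $\kappa=\lambda e^\lambda$. By (1), Thm. 1(b) applies with $\psi=\lambda\varepsilon/2$ to the functions $f_w$ and to the functions $1-f_w$. The conditional failure probability is at most

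$$2\bar N(\ell,\kappa)e^{-\ell\lambda\varepsilon/2}\le\frac{\delta\,\bar N(\ell,\kappa)}{2K}.$$

A binomial variable with parameters $\ell,\kappa$ is stochastically dominated by a Poisson variable of mean $-\ell\ln(1-\kappa)$. As $\lambda\le1/4$,

$$-\ell\ln(1-\kappa)\le2\lambda\ell\le\frac4\varepsilon\ln\frac{4|V|}\delta+\frac12\le m\ln\frac32.$$

Thus $\bar N(\ell,\kappa)\le A$, with $A$ as in Lemma 4. Averaging over the first round, the total failure probability is at most $\delta/4+(\delta/2)A\,\mathbb E[1/K]<\delta$. ∎

### 4.4 Special Cases

The pseudodimension of $\mathcal F$ is the VC-dimension of the functions $f^+$.

**Corollary 2.** Suppose that $\mathcal F$ has pseudodimension at most $d$. For $\varepsilon\le0.19$ and $\kappa=e^{4\varepsilon-2\varepsilon^2}-1$,

$$\Pr(\Phi\ge\varepsilon)\le2e^{-2\ell\varepsilon^2}\sum_{j=0}^d\binom\ell j\kappa^j.$$

*Proof.* By Sauer's lemma, $k$ marked points define at most $\sum_{j\le d}\binom kj$ cells. For binomial $k$, we have $\mathbb E\binom kj=\binom\ell j\kappa^j$. Apply Thm. 1(a). ∎

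For undirected graphs with unique shortest paths one may take $d=3$ [9; 10, Sect. 4.3]. The bound used for this case in [10], taken from [6], contains a universal constant. Cor. 2 is fully explicit, at the cost of an additional term of order $d\,\varepsilon^{-2}\ln(1/\varepsilon)$ in the sample size.

## 5 Lower Bounds

### 5.1 General Families

**Theorem 4.**

(a) The constant 2 in the exponents of Thms. 1(a) and 2(b) cannot be increased.

(b) Any rate $\kappa(\varepsilon)$ for which the first inequality of Thm. 1(a) always holds satisfies $\kappa(\varepsilon)\ge4\varepsilon-O(\varepsilon^2)$ as $\varepsilon\to0$.

(c) For every $\varepsilon>(\ln2)/2$, the inequality $\Pr(\Phi^+\ge\varepsilon)\le\mathbb E|\mathcal V_{\mathcal S}|e^{-2\ell\varepsilon^2}$ fails for some $\mathcal F$ and $\ell$.

(d) Thm. 2(a) fails for every $\lambda\in(1/2,1]$.

(e) Fix $\lambda\in(0,1/2]$. If Thm. 2(a) always holds with denominator $h(|\mathcal V_{\mathcal S}|)$, for a positive function $h$, then $h(N)\ge N$ for all $N$.

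*Proof.* Let $\mathrm{KL}$ denote the binary relative entropy.

(a) Take a single function that is a fair bit. By Cramér's theorem its tail has exponential rate $\mathrm{KL}(\frac12+\varepsilon\,\|\,\frac12)=2\varepsilon^2+O(\varepsilon^4)$.

(b) and (c). Take disjoint sets $U_0$ and $U$ of probabilities $a$ and $u$, where $0<u<\varepsilon<1-a$. Divide $U$ into $D$ equal atoms. Let $\mathcal F$ consist of the indicators of $U_0\cup T$, for all unions $T$ of atoms. Only points of $U$ split cells, so $\bar N(\ell,\kappa)\le(1+\kappa u)^\ell$.

Suppose that $k$ sample points fall in $U_0\cup U$. Choosing $T$ to be the union of the sampled atoms gives

$$\Phi^+\ge k/\ell-a-\ell/D.\tag{2}$$

For each $\ell$, take $D$ so large that $k>(a+\varepsilon)\ell$ implies $\Phi^+\ge\varepsilon$. Letting $\ell\to\infty$, Cramér's theorem shows that the inequality with rate $\kappa$ forces

$$\mathrm{KL}(a+\varepsilon\,\|\,a+u)+\ln(1+\kappa u)\ge2\varepsilon^2.\tag{3}$$

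For (b), set $u=\varepsilon^2$ and $a=\frac12-u$. The first term of (3) is $2\varepsilon^2-4\varepsilon^3+O(\varepsilon^4)$, and the second is at most $\kappa\varepsilon^2$.

For (c), note that $\mathbb E|\mathcal V_{\mathcal S}|=\bar N(\ell,1)$ for binary functions. Set $\kappa=1$, $a=0$, and $u=\varepsilon/(2-\varepsilon)$. The left side of (3) is then exactly $\varepsilon\ln2$, which is less than $2\varepsilon^2$.

(d) Take $\ell=1$ and $\mathcal F=\{\mathbb 1_U,1\}$, where $U$ has probability $a$. The expectation equals

$$a\big(1+\lambda(1-a)\big)+\frac{1-a}2=1+(1-a)\Big(\lambda a-\frac12\Big).$$

It exceeds 1 when $1/(2\lambda)<a<1$.

(e) Take the indicators of $N$ distinct points in a uniform space of $N+1$ points. The densities $1+\lambda(f-\mu_f)$ define $N$ distinct distributions $P_f$ of full support.

Let $E_f$ be the event that every point is sampled and that the empirical distribution is strictly closer to $P_f$ than to any other $P_g$. These events are disjoint, and $|\mathcal V_{\mathcal S}|=N$ on each. The expectation is therefore at least $\sum_fP_f^{\otimes\ell}(E_f)/h(N)$. This tends to $N/h(N)$ as $\ell\to\infty$. ∎

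**Remark.** The bound printed in the February 2016 version of [10, Thm. 2 and Sect. 4.1] has the form $\omega^*+O(\ell^{-1/2})$ for fixed $\delta$, without the symmetrization factor 2. It is not valid for general families.

To see this, take the family from (2) with $a=0$, fixed $u$, and $D=\ell^2$. The choice $s=\sqrt2\,\ell$ gives

$$\omega^*\le\frac k\ell\cdot\frac{\ln(1+e)}{\sqrt2}\le0.93\,\frac k\ell,$$

while $\Phi^+\ge(k-1)/\ell$ and $k/\ell\to u$ in probability. This is why we compare with the classical form $2\mathsf R$. The example is not built from a graph, and we do not claim that ABRA errs on any graph.

### 5.2 Graphs

A *pair-sampling algorithm* knows $V$ and receives independent uniform pairs, each together with all its shortest paths. It has no other access to the graph. It may stop adaptively and use any estimator.

Let $\mathcal G(N,\varepsilon)$ consist of all labelings of the following directed graphs on $n=\lfloor\varepsilon^{-6}\rfloor$ nodes.

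- There are $N$ disjoint directed paths, called *corridors*, of $M=\lfloor1/\varepsilon\rfloor$ nodes each.
- Corridor $j$ has $a_j$ private sources pointing to its first node, and its last node points to $a_j$ private sinks. Here $|a_j/n-1/(3N)|\le\sqrt\varepsilon$.
- All other nodes are isolated.

Put $v_0=1/(9N^2)$. For fixed $N$ and $\varepsilon\to0$, each node of corridor $j$ has BC $(a_j/n)^2+O(\varepsilon^5)$. All functions $f_w$ are binary, so $v(G)\to v_0(1-v_0)$ uniformly over the family.

**Theorem 5.** For every $\eta\in(0,1)$ there is $N_0$ such that the following holds for all $N\ge N_0$, all $\delta\le1/4$, and all $\varepsilon$ sufficiently small in terms of $\eta,N,\delta$. Suppose that a pair-sampling algorithm returns an $(\varepsilon,\delta)$-approximation on every graph of $\mathcal G(N,\varepsilon)$. Then on some $G\in\mathcal G(N,\varepsilon)$, with probability greater than $\delta$, it draws more than

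$$(2-\eta)\,v(G)\,\varepsilon^{-2}\ln(N/\delta)$$

pairs.

*Proof.* We use the following case of the local asymptotic minimax theorem [13, Thm. 8.11]. Observe $\ell$ independent symbols from $\{0,\dots,N\}$, where symbol $j\ge1$ has probability $\mu_j$. Let $\mu^h=v_0\mathbf 1+h/\sqrt\ell$, and let $Z$ be a centered Gaussian vector with covariance $v_0I-v_0^2\mathbf 1\mathbf 1^{\top}$. Then, for any possibly randomized estimators $T_\ell$ and any $t>0$,

$$\sup_{H\subset\mathbb R^N\text{ finite}}\ \liminf_{\ell\to\infty}\ \max_{h\in H}\ \Pr_{\mu^h}\big(\sqrt\ell\,\|T_\ell-\mu^h\|_\infty>t\big)\ge\Pr(\|Z\|_\infty>t).\tag{4}$$

Suppose that there are algorithms violating the theorem along a sequence $\varepsilon\to0$. Put $L=\ln(N/\delta)$ and $\ell=\lfloor(2-\eta/2)v_0L/\varepsilon^2\rfloor$. For small $\varepsilon$, on every graph of the family, the algorithm stops within $\ell$ samples and is accurate with probability at least $1-2\delta$.

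*Reduction to symbols.* For fixed $h$, take $a_j=\lfloor n(\mu^h_j)^{1/2}\rfloor$. This gives a graph of the family when $\varepsilon$ is small. Fix the labels of the corridor nodes, and permute all other labels at random.

Assign to a pair the symbol $j$ if it goes from a source to a sink of corridor $j$, and the symbol 0 otherwise. The first $\ell$ symbols are within total variation distance $O(\ell N/n)=o(1)$ of a sample from $\mu^h$.

Except with probability $O((\ell^2+\ell NM)/n)=o(1)$, the $2\ell$ endpoints are distinct and lie outside the corridors. On that event, the symbols determine the shortest paths up to the labels of their endpoints. Those labels form a uniformly random sequence of distinct noncorridor labels.

We can therefore simulate the algorithm from the symbols alone, without knowing $h$, up to total variation distance $o(1)$. Let $T_\ell$ be its estimates for the first nodes of the corridors, or zero if it has not stopped. With $t=\sqrt{(2-\eta/3)v_0L}$, inequality (4) gives

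$$\Pr(\|Z\|_\infty>t)\le2\delta.\tag{5}$$

*The Gaussian maximum.* Let $g$ be an independent standard normal variable. Then $\Gamma=(Z+v_0g\mathbf 1)/\sqrt{v_0}$ has independent standard normal coordinates. For large $N$,

$$y:=t/\sqrt{v_0}+\sqrt{2v_0L}\le\sqrt{(2-\eta/4)L}.$$

The normal tail estimate then gives $\Pr(\Gamma_1>y)\ge e^{-(1-\eta/16)L}\ge8\delta/N$, provided that $N$ is large in terms of $\eta$. Since $\delta\le1/4$,

$$\Pr\big(\max_j\Gamma_j>y\big)\ge1-e^{-8\delta}>3\delta.$$

Also $\Pr(g>\sqrt{2L})\le\delta$. If $\max_j\Gamma_j>y$ and $g\le\sqrt{2L}$, then $\max_jZ_j>t$. Thus $\Pr(\|Z\|_\infty>t)>2\delta$, contradicting (5). ∎

These graphs also separate the three approaches. Fix $\delta$ and a large $N$, and let $\varepsilon\to0$.

- **Algorithm 1.** With probability $1-o(1)$, no endpoint in the first round lies in a corridor, and then $K\le N+1$. The bound of Thm. 3 is then at most $(2+o(1))v(G)\varepsilon^{-2}\ln(4(N+1)/\delta)$. This matches Thm. 5 as $N\to\infty$.
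- **Symmetrization.** Take $\ell=\lfloor c/\varepsilon^2\rfloor$ for a constant $c>0$, and pick one node from each corridor. With probability $1-o(1)$, their vectors have disjoint supports of size $(1+o(1))v_0\ell$. The family also contains the zero function. By the central limit theorem, $\sqrt\ell\,\mathsf R\ge\sqrt{v_0}\,\mathbb E\max(0,\Gamma_1,\dots,\Gamma_N)-o(1)$. This expectation is asymptotic to $\sqrt{2\ln N}$. Hence $2\mathsf R>\varepsilon$ whenever $c<(8-\eta)v_0\ln N$, even if $\mathsf R$ is computed exactly.
- **A union bound over nodes.** Bernstein's inequality over the $NM$ corridor nodes has the constant 2, but its logarithm is $\ln(NM/\delta)$. Its ratio to the optimum is unbounded as $\varepsilon\to0$.

## 6 Conclusions

For a fixed sample size and $\varepsilon\le0.12$, the distinct vectors that ABRA maintains may be used in Hoeffding's union bound as though they had been fixed in advance. The variance-sensitive version leads to an algorithm whose leading constant is optimal among pair-sampling algorithms.

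This optimality is a worst-case statement about the parameters $v(G)$ and $K$. It does not exclude better bounds for particular graphs, or algorithms with other access to the graph. We have not evaluated the algorithm experimentally.

Two questions remain. The first is the largest $\varepsilon_0$ such that $\Pr(\Phi^+\ge\varepsilon)\le\mathbb E|\mathcal V_{\mathcal S}|e^{-2\ell\varepsilon^2}$ always holds for $\varepsilon\le\varepsilon_0$. Our results place it between $0.19$ and $0.35$. The second is whether condition (i) of Cor. 1 can be tested after every sample without dividing $\delta$.

## Appendix: The Count in the First Round

*Proof of Lemma 4.* Let $\rho=\ln(3/2)$. Take marked points $Y_1,\dots,Y_m$, fair bits $\xi_1,\dots,\xi_m$, and blocks $P_1,\dots,P_m$, all independent. Each block consists of a Poisson number, of mean $\rho$, of independent marked points. Put $B_j=(Y_i:i>j,\ \xi_i=1)$ and

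$$\Psi_j=\frac{N(P_1,\dots,P_j,B_j)}{N(Y_1,\dots,Y_j,B_j)}.$$

Then $\Psi_0=1$, and $\mathbb E\Psi_m=A\cdot\mathbb E[1/K]$ by independence. We show that $\mathbb E\Psi_j\le\mathbb E\Psi_{j-1}$.

Condition on everything except $P_j$, $Y_j$, and $\xi_j$. Let

$$R=\frac{N(P_1,\dots,P_{j-1},B_j)}{N(Y_1,\dots,Y_{j-1},B_j)}.$$

Let $\gamma(y)\in[0,1]$ be the fraction of the cells in the numerator that $y$ splits. Let $1/t(y)\ge1$ be the factor by which adding $y$ multiplies the denominator. Write $g=\mathbb E\gamma$ and $d=\mathbb E(1-t)$. Since $(1+\gamma)t\ge1+\gamma-2(1-t)$,

$$\mathbb E\Psi_{j-1}=R\Big(\frac12+\frac12\,\mathbb E[(1+\gamma)t]\Big)\ge R\Big(1+\frac g2-d\Big).$$

Now consider a cell $C$ of the numerator. The number $k$ of points of $P_j$ that split $C$ is Poisson with mean $\rho u_C$. These points divide $C$ into at most $2^k$ parts, and convexity gives

$$\mathbb E2^k=e^{\rho u_C}\le1+u_C/2.$$

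The average of $u_C$ over the cells is $g$. As $P_j$ and $Y_j$ are independent,

$$\mathbb E\Psi_j\le R\Big(1+\frac g2\Big)(1-d)\le R\Big(1+\frac g2-d\Big)\le\mathbb E\Psi_{j-1}.\qquad∎$$
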